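# A Łojasiewicz inequality without constraint qualifications, and the limits of interior-point ℓ₁-penalty methods on analytic problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the penalty parameter of an ℓ₁-penalty method diverges, the usual theory shows that limit points are critical for the infeasibility. This holds at every feasible point and says nothing about the objective. We supply the missing information for real-analytic problems on a box, with no constraint qualification. The distance from the objective value to a fixed finite set is bounded by a multiple of the complementarity gap plus a superlinear power of the dual residual, however large the multipliers. For polynomials, a global version holds with constants independent of the coefficients. The constraints alone also determine a finite family of manifolds such that, when both residuals tend to zero, the limit is critical for the objective on the manifold containing it. We deduce that, if its iterates are bounded, a cubically regularized interior-point ℓ₁-penalty method converges to a single such point. Examples show that this point need not be stationary on the whole feasible set.

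## 1 Introduction

We are concerned with the problem

$$\underset{x\in\mathbb R^n}{\text{minimize}}\ f(x)\quad\text{subject to}\quad c_{\mathcal E}(x)=0\ \text{ and }\ c_{\mathcal I}(x)\ge0, \tag{1.1}$$

which has $m$ constraints in all. Its Lagrangian is $L(x,\lambda)=f(x)-\lambda^Tc(x)$, and its infeasibility is

$$\theta(x)=\sum_{i\in\mathcal E}|c_i(x)|+\sum_{i\in\mathcal I}\max[-c_i(x),0].$$

Gould, Orban and Toint (2003) write the minimization of $f+\nu\theta$ in the smooth elastic form

$$\underset{x,\,s}{\text{minimize}}\ f(x)+\nu\vartheta(x,s)\quad\text{subject to}\quad c(x)+s\ge0\ \text{ and }\ s\ge0, \tag{1.2}$$

where $\vartheta(x,s)=\sum_{i\in\mathcal E}[c_i(x)+2s_i]+\sum_{i\in\mathcal I}s_i$. They then apply a barrier method. Since (1.2) always satisfies the Mangasarian–Fromovitz constraint qualification, their algorithm can be run on arbitrarily degenerate problems.

Their Theorem 4.6 offers two alternatives. If $\nu$ stays bounded, limit points satisfy the Karush–Kuhn–Tucker (KKT) conditions. If $\nu$ diverges, limit points are critical for $\theta$. But every feasible point minimizes $\theta$, and $\nu$ must diverge if the iterates approach a solution without multipliers. In that case the theorem does not distinguish the solution from any other feasible point. Nor does it say whether the iterates, or even the objective values, converge.

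In this paper we address these questions for data that are real-analytic near a compact box $B$. There are three main results, none of which uses a constraint qualification.

The first is an inequality. There are a finite set $V$ and constants $\kappa,\alpha>0$ such that

$$\operatorname{dist}(f(x),V)\le\kappa\Big(\|\nabla_xL(x,\lambda)\|^{1+\alpha}+\sum_i|\lambda_ic_i(x)|\Big) \tag{1.3}$$

for all $x\in B$ and *all* $\lambda\in\mathbb R^m$ (Theorem 2.4). With $\lambda=0$ this is the gradient inequality of Łojasiewicz (1963). On a central path it is a nonconvex counterpart of the duality-gap bound. For polynomial data, a version holds on all of $\mathbb R^n$ with constants that depend only on the dimensions and the degree (Corollary 2.3).

The second is an optimality condition. The constraints determine a partition of $B$ into finitely many manifolds, the same for every objective. If the unscaled dual residual of the penalty method tends to zero, each limit point is critical for $f$ on the manifold containing it. It is second-order critical there if the barrier Hessians are asymptotically positive semi-definite (Theorem 4.2). Both feasible and infeasible limits are covered.

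The third concerns the whole sequence. If a cubic proximal term is added to the barrier subproblems, their tolerances decrease at least geometrically, and the iterates stay in $B$, then $\sum_k\|x^{k+1}-x^k\|<\infty$ (Theorem 4.5). The penalty parameter and multipliers may diverge, and the solutions need not be isolated.

The first result and the geometry behind the second are developed in Section 2. The algorithm is stated in Section 3 and analysed in Section 4. Section 5 shows what cannot be improved, and Section 6 concludes.

Several approaches to degenerate constraints precede ours. Coulibaly and Orban (2012) analyse the elastic method for complementarity constraints, using their special structure. For general constraints, it is now customary to show that limit points satisfy the KKT conditions asymptotically (Andreani, Haeser and Martínez, 2011). De Marchi and Themelis (2024) work with this notion for a penalty-barrier method in which the elastics are eliminated. Andreani, Martínez and Svaiter (2010) introduced the stronger "complementary" condition, in which the sum in (1.3) also tends to zero. They verified it for an augmented Lagrangian method by means of a Łojasiewicz inequality for the infeasibility, and our Lemma 4.1 follows that idea. Such conditions imply the KKT conditions under suitable constraint qualifications (Andreani, Martínez, Ramos and Silva, 2018). Section 2 shows what the complementary condition implies under none.

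Convergence of whole sequences for analytic or semi-algebraic data was established by Absil, Mahony and Andrews (2005) and Attouch and Bolte (2009), whose summation argument we adapt. Bolte and Pauwels (2016) treat sequential quadratic programming and exact-penalty methods under conditions of Mangasarian–Fromovitz type. Such conditions hold for all but finitely many diagonal relaxations of the inequalities (Bolte, Hochart and Pauwels, 2018), but we keep the constraints as given. Second-order limits of barrier methods in the regular case are discussed by Gould and Toint (1999).

Criticality on a stratum appears in Bolte, Daniilidis, Lewis and Shiota (2007) for a fixed function, and in Schechtman (2024) for gradient limits of a convergent definable family. The closest result for barrier methods is due to Basu and Mohammad-Nezhad (2025). They identify limits of central paths as stratified critical points for polynomial constraints in general position.

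Our tools come from singularity theory. Lemma 2.1 is a known consequence of the preparation theorem of Parusiński (1994), although we give a direct proof. The first-order parts of Theorem 2.5 and Corollary 2.6 are close to results of Kurdyka and Parusiński (1994) and Parusiński and Păunescu (2017), and, in the complex case, of Kashiwara and Kawai (1979). Corollary 2.3 is in the spirit of the Sard theorems of Yomdin (1983) and Kurdyka, Orro and Simon (2000). To our knowledge, (1.3) and its coefficient-free form, the second-order condition and the convergence theorem are new.

## 2 The optimality residual when multipliers are unbounded

### 2.1 Notation and definitions

Norms are Euclidean, $e$ is the vector of ones, and a *box* is a compact product of intervals. Given a function $f$, a map $g=(g_1,\dots,g_p)$ and multipliers $\pi\in\mathbb R^p$, we define the *residual* and the *gap* by

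$$\rho(x,\pi)=\Big\|\nabla f(x)-\sum_i\pi_i\nabla g_i(x)\Big\|\quad\text{and}\quad\gamma(x,\pi)=\sum_i|\pi_ig_i(x)|.$$

No signs are imposed on $\pi$ or $g(x)$ in this section.

**Definition 1.** *A point $z$ of a submanifold $M$ is* first-order critical *for $f$ on $M$ if $(f\circ\xi)'(0)=0$ for every $C^2$ curve $\xi$ in $M$ with $\xi(0)=z$. It is* second-order critical *if also $(f\circ\xi)''(0)\ge0$ for every such curve.*

### 2.2 Basic results

By *definable* we mean globally subanalytic. We use only the following standard facts (see van den Dries and Miller, 1996).

**F1** Semi-algebraic sets are definable. So is the restriction to a box of a function analytic near that box. Sets described in terms of definable sets by first-order formulae are definable.

**F2** If $\{A_w\}$ is a definable family of nonempty sets, there is a definable map $w\mapsto a(w)\in A_w$.

**F3** A definable set is a finite disjoint union of *cells*. A cell is a connected embedded analytic submanifold that is the image of an open subset of some $\mathbb R^q$ under a definable analytic diffeomorphism. The cells may be chosen so that finitely many given definable functions are analytic and of constant sign on each. A definable subset of a cell with empty relative interior has smaller dimension than the cell, and so does its closure.

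**F4** The finite members of a definable family have bounded cardinality. The members of a definable family of univariate functions are piecewise monotone, with a bounded number of pieces.

**F5** A definable $h:(0,1)\to\mathbb R$ either vanishes near $0$ or satisfies $h(\epsilon)\sim a\epsilon^b$ as $\epsilon\downarrow0$, with $a\ne0$ and $b$ rational.

The last fact forbids exponential growth, and this controls relative rates of change.

**Lemma 2.1.** *Let $\{h_w\}$ be a definable family of functions from $\mathbb R$ to $\mathbb R$. There are constants $N$ and $\kappa$ with the following property. For each $w$ there is a nonempty set $Z_w$ of at most $N$ points, off which $h_w$ is differentiable and*

$$|h_w'(t)|\operatorname{dist}(t,Z_w)\le\kappa|h_w(t)|. \tag{2.1}$$

**Proof.** Let $Z_w$ consist of $0$ and of those points having no neighbourhood on which $h_w$ is $C^2$ and each of $h_w$, $h_w'$ and $h_wh_w''-(h_w')^2$ has constant sign in $\{-1,0,1\}$. These sets form a definable family. They are finite by F3, and of bounded size by F4.

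On a component of $\mathbb R\setminus Z_w$, either $h_w\equiv0$ and (2.1) is trivial, or $\ell_w=h_w'/h_w$ is monotone and of constant sign. Let $t$ lie in a component of the second kind, and put $\delta=\operatorname{dist}(t,Z_w)$. On one side of $t$ we have $|\ell_w|\ge|\ell_w(t)|$. Integrating over a length $\delta/2$ on that side gives

$$R(w,t)\stackrel{\rm def}{=}\max_{\pm}\max\left[\frac{h_w(t\pm\delta/2)}{h_w(t)},\frac{h_w(t)}{h_w(t\pm\delta/2)}\right]\ge\exp\big(\tfrac12\delta|\ell_w(t)|\big).$$

Suppose that the definable function $\delta|\ell_w(t)|$ of $(w,t)$ is unbounded. By F2 there is a definable curve $(w(\epsilon),t(\epsilon))$ on which it is at least $2/\epsilon$. The definable function $R(w(\epsilon),t(\epsilon))$ is then at least $\exp(1/\epsilon)$, contrary to F5. □

### 2.3 The gap bounds the error in the objective

We first treat the case of zero residual.

**Theorem 2.2.** *Let $\{(f_w,g_w)\}$ be a definable family of $C^1$ maps from open subsets of $\mathbb R^n$ to $\mathbb R\times\mathbb R^p$. There are constants $N$ and $\kappa$, and for each $w$ a nonempty set $V_w$ of at most $N$ numbers, such that*

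$$\rho_w(x,\pi)=0\quad\text{implies}\quad\operatorname{dist}(f_w(x),V_w)\le\kappa\,\gamma_w(x,\pi).$$

**Proof.** Define

$$\Gamma_w(t)=\inf\{\gamma_w(x,\pi)\mid f_w(x)=t,\ \rho_w(x,\pi)=0\}\in[0,\infty],$$

and for $\delta>0$ let $T_{w,\delta}=\{t\mid\Gamma_w(t)<\delta\}$. By F2 we may choose $x(t)$ and $\pi(t)$, definably in $(w,\delta,t)$, so that

$$f_w(x(t))=t,\qquad\rho_w(x(t),\pi(t))=0\qquad\text{and}\qquad\gamma_w(x(t),\pi(t))<\delta$$

for all $t\in T_{w,\delta}$.

Apply Lemma 2.1, with parameter $(w,\delta)$, to each function $h_i(t)=g_{w,i}(x(t))$, extended by zero outside $T_{w,\delta}$. Let $\kappa_1$ be the largest of the resulting constants. Let $Z$ be the union of the resulting finite sets, the boundary of $T_{w,\delta}$, and the points of $T_{w,\delta}$ at which $x(\cdot)$ is not differentiable. By F3 and F4, $|Z|\le N_1$ for some $N_1$ independent of $(w,\delta)$. For $t\in T_{w,\delta}\setminus Z$, differentiating $f_w(x(t))=t$ gives

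$$1=\nabla f_w(x(t))^Tx'(t)=\sum_i\pi_i(t)h_i'(t)\le\frac{\kappa_1\delta}{\operatorname{dist}(t,Z)}.$$

Hence $T_{w,\delta}$ has measure at most $2N_1\kappa_1\delta$.

Now apply F4 to $\Gamma_w/(1+\Gamma_w)$, read as $1$ where $\Gamma_w=\infty$. This gives a nonempty set $V_w$ of bounded size such that $\Gamma_w$ is monotone on each component of its complement. Suppose that $\rho_w(x,\pi)=0$ and $t=f_w(x)\notin V_w$, and take any $\delta>\gamma_w(x,\pi)$. On one side of $t$, we have $\Gamma_w\le\Gamma_w(t)<\delta$ throughout an interval of length $\operatorname{dist}(t,V_w)$. That interval lies in $T_{w,\delta}$, so $\operatorname{dist}(t,V_w)\le2N_1\kappa_1\delta$. Letting $\delta$ decrease to $\gamma_w(x,\pi)$ completes the proof. □

A nonzero residual is accommodated by regarding its components as multipliers for the coordinate functions.

**Corollary 2.3.** *For all $n$, $m$ and $d$ there are constants $N$ and $\kappa$ with the following property. If $f$ and $c_1,\dots,c_m$ are polynomials on $\mathbb R^n$ of degree at most $d$, there is a set $V$ of at most $N$ numbers such that*

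$$\operatorname{dist}(f(x),V)\le\kappa\Big(\sum_j\Big|x_j\frac{\partial L}{\partial x_j}(x,\lambda)\Big|+\sum_i|\lambda_ic_i(x)|\Big)$$

*for all $x\in\mathbb R^n$ and $\lambda\in\mathbb R^m$.*

**Proof.** Use Theorem 2.2 with the coefficients as parameters, $g(x)=(c(x),x)$ and $\pi=(\lambda,\nabla_xL(x,\lambda))$. □

In particular, for every $\mu>0$, every critical point of $f-\mu\sum_i\log c_i$ has an objective value within $\kappa m\mu$ of $V$. We now prove (1.3).

**Theorem 2.4.** *Let $f$ and $g$ be analytic near a box $B$. There are a finite set $V$ and constants $\kappa,\alpha>0$ such that*

$$\operatorname{dist}(f(x),V)\le\kappa\big(\rho(x,\pi)^{1+\alpha}+\gamma(x,\pi)\big)\quad\text{for all }x\in B\text{ and }\pi\in\mathbb R^p.$$

**Proof.** Restrict the data to the interior of a slightly larger box. Apply Theorem 2.2 to the objective $f$ and the maps $x\mapsto(g(x),x-a)$, with parameter $a\in B$. As in Corollary 2.3, we obtain finite sets $V_a$ and one constant $\kappa_0>0$ for which

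$$\operatorname{dist}(f(x),V_a)\le\kappa_0\big(\|x-a\|\,\rho(x,\pi)+\gamma(x,\pi)\big). \tag{2.2}$$

Fix $a_0\in B$ and put $V=V_{a_0}$. For $\delta>0$, let

$$\omega(\delta)=\max\Big[0,\ \sup\{\operatorname{dist}(f(x),V)-2\kappa_0\gamma(x,\pi)\mid x\in B,\ \rho(x,\pi)\le\delta\}\Big].$$

This function is definable, and $\omega(\delta)\le\kappa_0\operatorname{diam}(B)\,\delta$ by (2.2).

We claim that $\omega(\delta)=o(\delta)$ as $\delta\downarrow0$. If not, there are $b>0$, $\delta_k\downarrow0$ and pairs $(x^k,\pi^k)$, with residuals at most $\delta_k$ and gaps $\gamma_k$, such that

$$\operatorname{dist}(f(x^k),V)\ge2\kappa_0\gamma_k+b\delta_k. \tag{2.3}$$

We may assume that $x^k\to a\in B$. Comparing (2.3) with (2.2) at $a_0$ shows first that $\gamma_k\to0$, and then that $f(a)\in V$. Since $V_a$ is finite, for large $k$ none of its elements is closer to $f(x^k)$ than $f(a)$ is. Therefore

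$$\operatorname{dist}(f(x^k),V)\le|f(x^k)-f(a)|\le\operatorname{dist}(f(x^k),V_a)\le\kappa_0\big(\|x^k-a\|\delta_k+\gamma_k\big),$$

which contradicts (2.3).

By F5, there is an $\alpha>0$ with $\omega(\delta)=O(\delta^{1+\alpha})$ for small $\delta$. The linear bound on $\omega$ extends this estimate to all $\delta>0$. The result follows on letting $\delta$ decrease to $\rho(x,\pi)$. □

### 2.4 Directions that the barrier does not obstruct

A logarithmic barrier measures a direction $d$ by the ratios $\nabla g_i(x)^Td/g_i(x)$. We next construct manifolds whose tangent directions can be transferred to all nearby points with these ratios bounded. The same holds to second order.

**Theorem 2.5.** *Let $g$ be analytic near a box, and let $A$ be a definable subset of that box. Then $A$ has a finite partition into connected definable analytic submanifolds $M$ with the following property. For every $C^2$ curve $\xi$ in $M$, with $z=\xi(0)$, there is a $\kappa>0$ such that every $x$ with $\|x-z\|<1/\kappa$ admits vectors $d$ and $b$ satisfying*

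$$\|d-\xi'(0)\|+\|b-\xi''(0)\|\le\kappa\|x-z\| \tag{2.4a}$$

*and*

$$|\nabla g_i(x)^Td|+|d^T\nabla^2g_i(x)d+\nabla g_i(x)^Tb|\le\kappa|g_i(x)|\quad\text{for all }i. \tag{2.4b}$$

**Proof.** Throughout, $x$ ranges over the interior of a slightly larger box on which $g$ is definable. A single point has the required property, with $d=b=0$. So let $M\subseteq A$ be a cell of dimension $q\ge1$, parametrized by $\zeta:T\to M$. Any $C^2$ curve in $M$ through $\zeta(t)$ agrees to second order with one of the curves

$$\tau\mapsto\zeta(t+\tau w_1+\tfrac12\tau^2w_2),\qquad w_1,w_2\in\mathbb R^q. \tag{2.5}$$

The set of parameters $t$ at which the property fails is thus definable. We show that it has empty interior.

Suppose otherwise. By F2, we may choose $w_1(t)$ and $w_2(t)$ definably so that the property fails for (2.5). By F3, there is a closed cube $Q$ of such parameters, of positive volume, on which $w_1$ and $w_2$ are continuous and hence bounded. By F2 again, there is a definable map $x(t,\epsilon)$ on $Q\times(0,1)$ with $\|x(t,\epsilon)-\zeta(t)\|<\epsilon$, such that (2.4) has no solution at $x(t,\epsilon)$ for $\kappa=1/\epsilon$.

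Let $\mathcal H$ consist of the components of $x(t,\epsilon)-\zeta(t)$ and of $g(x(t,\epsilon))$. Let $\mathcal H'$ consist of these functions and their first partial derivatives in $t$, set to zero where undefined. Apply Lemma 2.1 to $h\in\mathcal H'$ as a function of $t_l$, with all other variables as parameters. The set on which $|\partial h/\partial t_l|\le C|h|$ fails meets each line parallel to the $l$-th axis in measure $O(1/C)$, uniformly in $\epsilon$. By Fubini's theorem, we may fix $C$ so that, for every $\epsilon$, these finitely many sets cover at most half the volume of $Q$. Moreover, by F3, $x(\cdot,\epsilon)$ is $C^2$ near almost every point of $Q$.

Hence, for each $\epsilon$, there is an interior point $t$ of $Q$ near which $x(\cdot,\epsilon)$ is $C^2$, and at which

$$\Big|\frac{\partial h}{\partial t_l}\Big|\le C|h|\quad\text{and}\quad\Big|\frac{\partial^2h}{\partial t_j\partial t_l}\Big|\le C^2|h|\quad\text{for all }h\in\mathcal H\text{ and all }j,l. \tag{2.6}$$

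Let $d$ and $b$ be the first two derivatives at $\tau=0$ of

$$\tau\mapsto x\big(t+\tau w_1(t)+\tfrac12\tau^2w_2(t),\epsilon\big).$$

By the chain rule, the left-hand sides of (2.4) are formed from the first two derivatives of the members of $\mathcal H$ along this curve. So (2.6) yields (2.4) with a constant independent of $\epsilon$. For small $\epsilon$, this contradicts the choice of $x(t,\epsilon)$.

We now argue by induction on $\dim A$. Divide $A$ into cells, and remove from each the closure of the set where the property fails. What remains of a cell is open in it, and its finitely many components have the property. The removed set has smaller dimension than $A$, by F3, and is partitioned by the inductive hypothesis. □

We call the members of such a partition *strata*. No frontier condition will be needed.

**Corollary 2.6.** *Let $M$ be a stratum from Theorem 2.5, let $z\in M$, and let $f$ be any function that is $C^2$ near $z$. Suppose that $x^k\to z$, $\rho(x^k,\pi^k)\to0$ and $\gamma(x^k,\pi^k)\to0$. Then $z$ is first-order critical for $f$ on $M$.*

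*Suppose further that there are weights $\omega^k_i$ with $\sum_i|\omega^k_i|g_i(x^k)^2\to0$ such that the matrices*

$$H^k=\nabla^2f(x^k)-\sum_i\pi^k_i\nabla^2g_i(x^k)+\sum_i\omega^k_i\nabla g_i(x^k)\nabla g_i(x^k)^T$$

*satisfy $\liminf\lambda_{\min}(H^k)\ge0$. Then $z$ is second-order critical for $f$ on $M$.*

**Proof.** Take a curve $\xi$ in $M$ through $z$, and let $(d^k,b^k)$ satisfy (2.4) at $x^k$. These vectors converge to $(\xi'(0),\xi''(0))$. Write $\rho_k$ and $\gamma_k$ for the residual and the gap. Then

$$|\nabla f(x^k)^Td^k|\le\rho_k\|d^k\|+\kappa\gamma_k\to0,$$

so $(f\circ\xi)'(0)=0$. Similarly,

$$\big|(d^k)^TH^kd^k-(d^k)^T\nabla^2f(x^k)d^k-\nabla f(x^k)^Tb^k\big|\le\rho_k\|b^k\|+\kappa\gamma_k+\kappa^2\sum_i|\omega^k_i|g_i(x^k)^2.$$

The right-hand side tends to zero. Hence $(f\circ\xi)''(0)=\lim(d^k)^TH^kd^k\ge0$. □

Neither Theorem 2.4 nor Corollary 2.6 refers to an algorithm. They apply to any method that drives the residual and the gap to zero. For a penalty method, the gap involves the product of $\nu$ and the infeasibility, and it remains to control that product.

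## 3 The full algorithm

Write $v=(x,s)$, $r(v)=c(x)+s$ and $\bar s(x)=\max[-c(x),0]$, so that $\vartheta(x,\bar s(x))=\theta(x)$. The barrier function and the Lagrangian of (1.2) are

$$\phi^{\rm B}(v;\mu,\nu)=f(x)+\nu\vartheta(v)-\mu\sum_i\log r_i(v)-\mu\sum_i\log s_i$$

and

$$\mathcal L(v,y,u;\nu)=f(x)+\nu\vartheta(v)-y^Tr(v)-u^Ts.$$

The primal-dual Hessian is

$$H^{\rm PD}=\nabla_{vv}\mathcal L+\sum_i\frac{y_i}{r_i}\nabla_vr_i\nabla_vr_i^T+\sum_i\frac{u_i}{s_i}\nabla_vs_i\nabla_vs_i^T.$$

Iteration indices are superscripts on vectors and subscripts on scalars. We write $\nabla\mathcal L_k$ and $H^{\rm PD}_k$ for values at $(v^{k+1},y^{k+1},u^{k+1};\nu_k)$, and put $\Delta_k=\|x^{k+1}-x^k\|$.

> **Algorithm 3.1: Outer iteration**
>
> **Step 0.** Choose $x^0$, $\nu_0>0$, $\tau>1$ and $\sigma\ge0$. Choose positive sequences $\{\mu_k\}$, $\{\epsilon_k\}$ and $\{\eta_k\}$ that tend to zero at least geometrically. Set $k=0$.
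>
> **Step 1.** By approximately minimizing $\phi^{\rm B}(v;\mu_k,\nu_k)+\frac\sigma3\|x-x^k\|^3$, find $(v^{k+1},y^{k+1},u^{k+1})$ such that, with $r^{k+1}=r(v^{k+1})$,
>
> $$(r^{k+1},s^{k+1},y^{k+1},u^{k+1})>0,\qquad r_i^{k+1}y_i^{k+1}\le2\mu_k,\qquad s_i^{k+1}u_i^{k+1}\le2\mu_k, \tag{3.1a}$$
>
> $$\|\nabla_x\mathcal L_k\|\le\epsilon_k+\sigma\Delta_k^2,\qquad\|\nabla_s\mathcal L_k\|\le\epsilon_k, \tag{3.1b}$$
>
> $$\phi^{\rm B}(v^{k+1};\mu_k,\nu_k)+\tfrac\sigma3\Delta_k^3\le\phi^{\rm B}\big(x^k,\bar s(x^k)+(\mu_k/\nu_k)e;\mu_k,\nu_k\big), \tag{3.1c}$$
>
> and, optionally,
>
> $$\lambda_{\min}(H^{\rm PD}_k)\ge-\epsilon_k-2\sigma\Delta_k. \tag{3.2}$$
>
> **Step 2.** Set $\nu_{k+1}=\tau\nu_k$ if $\theta(x^{k+1})>\eta_k$, and $\nu_{k+1}=\nu_k$ otherwise. Increase $k$ by one and go to Step 1.

Step 1 requires only local minimization. Any descent method started from the point on the right of (3.1c) satisfies that condition. With the multipliers $y_i=\mu_k/r_i$ and $u_i=\mu_k/s_i$, the other tests hold at any sufficiently accurate second-order point of the subproblem. A standard second-order trust-region method finds such a point in finitely many steps if the initial level set is compact (Conn, Gould and Toint, 2000, Chapter 6).

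Apart from the cubic term and the explicit decrease (3.1c), the significant change from Gould et al. (2003) is the Euclidean norm in (3.1b). Their Lemma 4.3 bounds the Euclidean residual by a quantity that grows in proportion to $\nu_k$, and this need not vanish when $\nu_k$ diverges.

## 4 Convergence analysis

We make the following assumptions.

**A1** The sequence $\{x^k\}$ is infinite and lies in a box $B$.

**A2** Near $B$, the constraints $c$ are analytic and $f$ is twice continuously differentiable.

For some results we add a third.

**A3** The objective $f$ is analytic near $B$.

We do not assume that (1.1) is feasible. Below, $C$ denotes constants independent of $k$.

### 4.1 The strata

Let $\tilde B=B\times[0,S]^m$, where $S=1+\max_B\|c\|_\infty$. Apply Theorem 2.4 on $\tilde B$ to the objective $\vartheta$ and the map $(r,s)$. Let $\alpha_0$ be the resulting exponent, and let $\Theta$ be the resulting finite set with $0$ added. Define

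$$G(v)=\big(r(v),\ s,\ (\vartheta(v)-t)_{t\in\Theta}\big). \tag{4.1}$$

Split the graph $\{(x,\bar s(x))\mid x\in B\}$ according to the signs of the $c_i(x)$ and of $\theta(x)-t$ for $t\in\Theta$. Partition each piece by Theorem 2.5, with $g=G$. On each piece, $\bar s$ agrees with an analytic map whose components are $-c_i$ or $0$. The strata therefore project diffeomorphically onto analytic submanifolds of $\mathbb R^n$.

These projections form a finite partition $\mathcal M$ of $B$, which *depends only on the constraints and on $B$*. We denote by $M(x)$ the member that contains $x$.

### 4.2 Limit points

The first lemma applies Theorem 2.4 to the infeasibility. This is possible because the elastic form is smooth.

**Lemma 4.1.** *Suppose that A1–A2 hold for a sequence that satisfies (3.1a), with $\mu_k\to0$ and $\nu_k\ge\nu_0>0$. Suppose that $\{\nabla_x\mathcal L_k\}$ is bounded and $\nabla_s\mathcal L_k\to0$. Then, for large $k$, we have $v^{k+1}\in\tilde B$,*

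$$0\le s^{k+1}-\bar s(x^{k+1})\le\frac{8\mu_k}{\nu_k}e,\qquad0\le\nu_k[\vartheta(v^{k+1})-\theta(x^{k+1})]\le16m\mu_k \tag{4.2}$$

*and*

$$\nu_k\operatorname{dist}(\theta(x^{k+1}),\Theta)\le C(\nu_k^{-\alpha_0}+\mu_k). \tag{4.3}$$

**Proof.** We drop the superscripts. The $i$-th component of $\nabla_s\mathcal L_k$ is $2\nu_k-y_i-u_i$ or $\nu_k-y_i-u_i$, so $y_i+u_i\ge\nu_k/2$ for large $k$. Now $s_i-\bar s_i=\min[r_i,s_i]$, and (3.1a) gives $\min[r_i,s_i](y_i+u_i)\le4\mu_k$. This proves (4.2), and hence that $v^{k+1}\in\tilde B$.

For the objective $\vartheta$ and the map $(r,s)$, take the multipliers $(y,u)/\nu_k$. The residual is $\|\nabla_v\mathcal L_k-\nabla_vf\|/\nu_k\le C/\nu_k$, and the gap is at most $4m\mu_k/\nu_k$. Theorem 2.4 and (4.2) then give (4.3). □

**Theorem 4.2.** *Suppose, in addition to the hypotheses of Lemma 4.1, that $\nabla_x\mathcal L_k\to0$. Let $x^*$ be a limit point of $\{x^k\}$. Assume either that $\nu_k\to\infty$, or that $\{\nu_k\}$ is bounded and $x^*$ is feasible. Then $\theta$ is constant on $M(x^*)$, and $x^*$ is first-order critical for $f$ on $M(x^*)$. If $\liminf\lambda_{\min}(H^{\rm PD}_k)\ge0$, it is second-order critical there.*

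**Proof.** Let $x^{k+1}\to x^*$ for $k\in\mathcal K$, and put $\theta^*=\theta(x^*)$. By (4.2), $v^{k+1}\to(x^*,\bar s(x^*))$ along $\mathcal K$.

If $\nu_k\to\infty$, then (4.3) shows that $\theta^*\in\Theta$. For large $k\in\mathcal K$ it is the element of $\Theta$ nearest to $\theta(x^{k+1})$, and so

$$\nu_k|\vartheta(v^{k+1})-\theta^*|\to0\quad\text{along }\mathcal K. \tag{4.4}$$

In the other case, $\theta^*=0\in\Theta$ and (4.4) is immediate. In both cases, $\theta\equiv\theta^*$ on $M(x^*)$ by construction.

Give the components $r$, $s$ and $\vartheta-\theta^*$ of $G$ the multipliers

$$y^{k+1},\quad u^{k+1}\quad\text{and}\quad-\nu_k, \tag{4.5}$$

and give the other components zero multipliers. The residual for the objective $f$ is $\|\nabla_v\mathcal L_k\|$, which tends to zero. The gap tends to zero along $\mathcal K$, by (3.1a) and (4.4).

With weights $y_i/r_i$ and $u_i/s_i$ on $r$ and $s$, and zero weights elsewhere, the matrix in Corollary 2.6 is $H^{\rm PD}_k$. These weights satisfy $\sum_i\omega_iG_i^2\le4m\mu_k$. Corollary 2.6 therefore applies to the stratum containing $(x^*,\bar s(x^*))$. Since $f$ does not depend on $s$, its conclusions pass to the projection $M(x^*)$. □

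Theorem 4.2 uses neither (3.1c) nor any rate of decrease of $\mu_k$. It thus applies to the original Algorithm 4.1 of Gould et al. (2003), under their assumptions together with our A1–A2, on any run in which the Euclidean dual residual tends to zero.

### 4.3 Convergence of the objective and the infeasibility

Call a nonnegative sequence $\{a_k\}$ *negligible* if $\sum_ka_k^\beta<\infty$ for every $\beta>0$. Geometrically decreasing sequences are negligible. So are sums, multiples, shifts and positive powers of negligible sequences. We now show that the objective itself decreases up to negligible errors.

**Lemma 4.3.** *Let A1–A2 hold for Algorithm 3.1. Then $\theta(x^k)$ converges to some $\theta^*\in\Theta$, and $p_k=\nu_k|\theta(x^{k+1})-\theta^*|$ is negligible. Moreover, there is a negligible sequence $\{q_k\}$ such that, for large $k$,*

$$f(x^{k+1})+\tfrac\sigma3\Delta_k^3\le f(x^k)+q_k. \tag{4.6}$$

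**Proof.** Lemma 4.1 applies because $\{\Delta_k\}$ is bounded. On the left of (3.1c), the arguments of the logarithms are bounded above and $\vartheta\ge\theta$. On the right, those arguments are at least $\mu_k/\nu_k$. Hence, for large $k$,

$$f(x^{k+1})+\nu_k\theta(x^{k+1})+\tfrac\sigma3\Delta_k^3\le f(x^k)+\nu_k\theta(x^k)+\delta_k, \tag{4.7}$$

where $\delta_k=C\mu_k(1+|\log(\nu_k/\mu_k)|)$. This sequence is negligible, since $\nu_0\le\nu_k\le\nu_0\tau^k$.

If $\nu_k$ is eventually constant, then $\theta(x^{k+1})\le\eta_k$ for large $k$. The first two claims then hold with $\theta^*=0$.

Suppose instead that $\nu_k\to\infty$. By (4.3), $\operatorname{dist}(\theta(x^k),\Theta)\to0$. By (4.7), $\theta(x^{k+1})\le\theta(x^k)+C/\nu_k$. The element of the finite set $\Theta$ nearest to $\theta(x^k)$ is therefore eventually nonincreasing, and hence eventually equal to some $\theta^*$. Thus $\theta(x^k)\to\theta^*$ and

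$$p_k\le C(\nu_k^{-\alpha_0}+\mu_k). \tag{4.8}$$

Over the iterations at which $\nu_k$ is increased, its values form a geometric progression. By (4.8), the corresponding $p_k$ are negligible. If there are infinitely many other iterations, then $\theta^*=0$, and $p_k\le\nu_k\eta_k$ at each of them. We use this bound when $\nu_k\le\eta_k^{-1/2}$, and (4.8) otherwise, to obtain

$$p_k\le\eta_k^{1/2}+C(\eta_k^{\alpha_0/2}+\mu_k).$$

So $\{p_k\}$ is negligible.

Finally, subtract $\nu_k\theta^*$ from both sides of (4.7) and use $\nu_k\le\tau\nu_{k-1}$. This gives (4.6) with $q_k=p_k+\tau p_{k-1}+\delta_k$. □

**Theorem 4.4.** *Let A1–A2 hold for Algorithm 3.1, with any $\sigma\ge0$.*

*(i) The sequences $\{f(x^k)\}$ and $\{\theta(x^k)\}$ converge, to $f^*$ and $\theta^*$ say.*

*(ii) Every limit point $x^*$ is first-order critical for $f$ on $M(x^*)$, and $\theta\equiv\theta^*$ on this manifold. If (3.2) is imposed, $x^*$ is second-order critical there.*

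*(iii) If $\{\nu_k\}$ is bounded, $x^*$ is a KKT point of (1.1). Otherwise it is a critical point of $\theta$.*

*(iv) If A3 holds, $f^*$ belongs to a finite set that depends only on the problem and on $B$. Moreover, for some $\alpha\in(0,\frac12]$ and all large $k$,*

$$|f(x^{k+1})-f^*|\le C\big[(\epsilon_k+\sigma\Delta_k^2)^{1+\alpha}+\mu_k+\nu_k|\theta(x^{k+1})-\theta^*|\big]. \tag{4.9}$$

**Proof.** Since $f$ is bounded on $B$ and $\sum q_k<\infty$, (4.6) shows that $f(x^k)$ converges and that $\sigma\sum\Delta_k^3<\infty$. With Lemma 4.3, this gives (i). It also gives $\sigma\Delta_k\to0$, so (ii) follows from Theorem 4.2, (3.1b) and (3.2).

Part (iii) follows as in Gould et al. (2003). By (3.1a) and (3.1b), the vectors $(y^{k+1},u^{k+1})/\nu_k$ are bounded. If $\nu_k$ is eventually equal to $\nu$, then $x^*$ is feasible and $\bar s(x^*)=0$. Taking limits gives the KKT conditions, with $\lambda_{\mathcal E}=y_{\mathcal E}-\nu e$ and $\lambda_{\mathcal I}=y_{\mathcal I}$. Otherwise, dividing by $\nu_k$ and taking limits gives the KKT conditions for minimizing $\vartheta$ subject to $(r,s)\ge0$. By Theorem 2.1 of that paper, these imply that $x^*$ is critical for $\theta$.

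For (iv), apply Theorem 2.4 to $f$ and $G$ on $\tilde B$, with the multipliers (4.5). The residual is at most $2\epsilon_k+\sigma\Delta_k^2$, and the gap is at most $20m\mu_k+p_k$. Both tend to zero. Hence $f^*\in V$, and $f^*$ is eventually the element of $V$ nearest to $f(x^{k+1})$. This proves (4.9). We may reduce $\alpha$ to at most $\frac12$ because the residual is bounded. □

### 4.4 Convergence of the whole sequence

We can now prove our main convergence result.

**Theorem 4.5.** *Let A1–A3 hold for Algorithm 3.1, with $\sigma>0$. Then $\sum_k\|x^{k+1}-x^k\|<\infty$. In particular, $\{x^k\}$ converges to a single point, which has the properties stated in Theorem 4.4.*

**Proof.** Put $a_k=f(x^k)-f^*$, $b_k=\frac\sigma3\Delta_k^3$ and $\beta=\alpha/(1+\alpha)\le\frac13$. By (4.6), (4.9) and Lemma 4.3, we may enlarge the negligible sequence $\{q_k\}$ so that, for large $k$,

$$a_{k+1}\le a_k-b_k+q_k\quad\text{and}\quad|a_k|^{1-\beta}\le C\Delta_{k-1}^2+q_k. \tag{4.10}$$

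The function $\varphi(a)=\operatorname{sign}(a)|a|^\beta$ is increasing and satisfies $|\varphi(a)-\varphi(a')|\le2|a-a'|^\beta$. Let $D_k=\varphi(a_k)-\varphi(a_k-b_k)\ge0$. The first inequality in (4.10) gives

$$D_k\le\varphi(a_k)-\varphi(a_{k+1})+2q_k^\beta,$$

and so $\sum D_k<\infty$.

Integrating $\varphi'$ over $[a_k-b_k,a_k]$ gives $\beta b_k\le D_k(|a_k|+b_k)^{1-\beta}$. Since $3(1-\beta)\ge2$ and $\{\Delta_k\}$ is bounded, we have $b_k^{1-\beta}\le C\Delta_k^2$. The second inequality in (4.10) therefore yields

$$\Delta_k^3\le CD_k\big(\Delta_{k-1}+\Delta_k+\sqrt{q_k}\big)^2.$$

Taking cube roots and using Young's inequality,

$$\Delta_k\le CD_k+\tfrac14\big(\Delta_{k-1}+\Delta_k+\sqrt{q_k}\big).$$

Summing from a large index $K$ to any $K'>K$, we obtain

$$\tfrac12\sum_{k=K}^{K'}\Delta_k\le\tfrac14\Delta_{K-1}+\sum_{k\ge K}\big(CD_k+\tfrac14\sqrt{q_k}\big).$$

The right-hand side is finite and independent of $K'$. □

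For almost every linear perturbation of the objective, the cubic term is unnecessary. The constraints are not perturbed, so their degeneracy is retained.

**Corollary 4.6.** *Let A2–A3 hold. For almost every $a\in\mathbb R^n$, the following is true of the objective $f_a(x)=f(x)+a^Tx$. There is a finite set $\Sigma$ such that every run of Algorithm 3.1 satisfying A1, with any $\sigma\ge0$, converges to a point $x^*\in\Sigma$. If (3.2) is imposed, $x^*$ is a strict local minimizer of $f_a$ on $M(x^*)$.*

**Proof.** The partition $\mathcal M$ does not depend on $a$. Let $\Sigma$ be the set of points $z$ that are first-order critical for $f_a$ on $M(z)$. For almost every $a$, the restriction of $f_a$ to each stratum is a Morse function (Guillemin and Pollack, 1974, §1.7). Its critical points are then isolated and form a definable set, so $\Sigma$ is finite.

By the implicit function theorem, the nondegenerate critical points lie on countably many smooth local branches $a\mapsto z(a)$. Along a branch, the gradient of $a\mapsto f_a(z(a))$ is $z(a)$. Two branches can therefore have distinct points and equal values only on a hypersurface. So, for almost every $a$, the points of $\Sigma$ have distinct objective values. Parts (i) and (ii) of Theorem 4.4 then leave only one possible limit point. Finally, a nondegenerate second-order critical point is a strict local minimizer. □

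## 5 Limits of the theory

### 5.1 The strata cannot be replaced by the feasible set

If $x^*$ is feasible and $M(x^*)$ contains all nearby feasible points, Theorem 4.4 gives the true first- and second-order necessary conditions for (1.1). In general it gives less, and this reflects the behaviour of the method. Consider the problem

$$\text{minimize}\ \ (x_1-x_2)^2-x_1-2x_2\quad\text{subject to}\quad c(x)=x_2(x_1^2+x_2^2)=0.$$

The feasible set is the line $x_2=0$, and the only stationary point on it is $(\frac12,0)$.

Eliminating $s$ turns the barrier function into $f+h(c)$, where $h$ is even and strictly convex. For $c>0$, its derivative $h'(c)=\nu-\mu/r$ satisfies $\max[0,\nu-\mu/c]<h'(c)<\nu$. At $x=(t,t)$ with $t>0$, we have

$$\nabla f=-\begin{bmatrix}1\\2\end{bmatrix},\qquad\nabla c=2t^2\begin{bmatrix}1\\2\end{bmatrix}\qquad\text{and}\qquad\nabla^2c=2t\begin{bmatrix}1&1\\1&3\end{bmatrix}\succ0.$$

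The unique positive root of $2t^2h'(2t^3)=1$ therefore gives a strict local minimizer of the barrier function. It is also the global minimizer along this ray, and it satisfies

$$(2\nu)^{-1/2}\le t\le\max[\mu,\nu^{-1/2}].$$

If $x^0$ lies on the ray, these points satisfy (3.1) and (3.2) with $\sigma=0$. The lower bound on $t$ forces $\nu_k\to\infty$, and the upper bound then gives $x^k\to0$. The origin must thus be a stratum by itself.

No polynomial-time method can always avoid such points unless P = NP. Given an integer vector $a$, consider minimizing $-t$ subject to

$$x_i^2=t^2\ \ (i=1,\dots,n),\qquad a^Tx=0\qquad\text{and}\qquad0\le t\le1.$$

If $a^Tx=0$ has no solution in $\{-1,1\}^n$, the origin is the only feasible point. Otherwise, there is a feasible descent direction at every feasible point with $t<1$. Locating any feasible point without such a direction, to within a distance less than $\frac12$, thus decides the partition problem.

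### 5.2 The form of the gap and the class of functions

Take $f=x_1$ and $g=(x_2,x_1x_2)$, essentially as in Andreani et al. (2010). The multipliers $\pi=(-x_1,1)/x_2$ give $\rho=0$ and $\pi^Tg=0$, while $g\to0$ as $x_2\to0$ for every $x_1$. Hence $\gamma$ cannot be replaced by $\|g\|+|\pi^Tg|$ in Theorem 2.4 or Corollary 2.6.

Nor do these results hold for $C^\infty$ data. For $x_1>0$, let $f=x_1$, $g_1=x_2$ and $g_2=\exp(-x_1\ell^2)$, where $\ell=\log|x_2|$ and $g_2=0$ when $x_2=0$. The multipliers $\pi_1=-2x_1/(\ell x_2)$ and $\pi_2=-1/(\ell^2g_2)$ give

$$\rho=0\quad\text{and}\quad\gamma=\frac{2x_1}{|\ell|}+\frac1{\ell^2}.$$

The gap tends to zero as $x_2\to0$, for every positive value of $f$.

### 5.3 The size of the constant

The constant $\kappa$ in Corollary 2.3 is at least $d^n$ when $m=n$. To see this, take $f=x_1$, $c_i=x_{i+1}-x_i^d$ for $i<n$, and $c_n=x_n^d$. On the curve $x_i=t^{d^{i-1}}$, $t>0$, the constraint Jacobian is nonsingular, so some $\lambda$ gives $\nabla_xL=0$. Differentiating along the curve shows that the gap is $t/d^n$, whereas $f=t$. The bound follows on letting $t\to\infty$.

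## 6 Conclusions

For analytic problems and bounded iterates, a divergent penalty parameter does not cause the interior-point ℓ₁-penalty method to lose sight of the objective, provided that the unscaled dual residual is driven to zero. The objective values of Algorithm 3.1 converge to one of finitely many numbers. Its limit points are critical on manifolds fixed in advance by the constraints. With a cubic proximal term, the iterates themselves converge.

Our proofs show that the strata and constants exist, but do not compute them, and we have not bounded the number of inner iterations. It would be useful to have explicit constants in Corollary 2.3, and to identify classes of degenerate constraints for which the spurious limits of Section 5.1 cannot occur.
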